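# A short proof of the complexity bounds for "cone-free" primal-dual interior-point methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nemirovski and Tunçel constructed primal-dual path-following and potential-reduction methods for convex programs described by a nondegenerate $\vartheta$-self-concordant barrier with known Legendre transformation. Started at a strictly feasible primal-dual point, these methods obey the standard $\sqrt\vartheta$-complexity bounds without logarithmic homogeneity. We give a short proof of this result, for the same steps and stepsizes, which never uses the central path. The accuracy estimate is the Fenchel–Young inequality at one shifted point, and it comes with a slightly better constant. The primal and dual steps are analyzed together, through a single identity that is symmetric in the two variables.

**Key words.** convex optimization, interior-point methods, self-concordant barriers, Legendre transformation, potential reduction

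**AMS subject classifications.** 90C51, 90C25, 65Y20

## 1. Introduction

Consider the convex program

$$c_*=\inf\{\langle c,x\rangle : x\in D\},\qquad D=\{x: Ax\in \operatorname{Dom}\Phi\},\tag{1.1}$$

where $A$ is an injective linear map and $\Phi$ is a nondegenerate $\vartheta$-self-concordant barrier. The classical primal-dual theory [11] first puts (1.1) in conic form and then works with a logarithmically homogeneous barrier. Nemirovski and Tunçel [6] showed that it suffices to know the Legendre transformation $\Phi_*$ of $\Phi$. Their methods update *feasible triples* $(x,y,t)$, defined by

$$x\in D,\qquad y\in\operatorname{Dom}\Phi_*,\qquad t>0,\qquad A^*y=-tc.\tag{1.2}$$

Progress is monitored by the *proximity measure* and the *potential*

$$\Psi(x,y)=\Phi(Ax)+\Phi_*(y)-\langle y,Ax\rangle,\qquad \Theta(x,y,t)=\Psi(x,y)-\sqrt\vartheta\,\ln t .\tag{1.3}$$

The main result of [6] assumes a feasible starting triple $(x_0,y_0,t_0)$ and has two parts.

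- *Path-following* [6, Propositions 5.2, 5.3]. Predictor-corrector methods that keep $\Psi=O(1)$, and multiply $t$ by $1+\Omega(1/\sqrt\vartheta)$ at least every other iteration, reach a small accuracy $\epsilon$ in $O\big(\sqrt\vartheta\ln\frac{\vartheta}{\epsilon t_0}\big)$ iterations. Explicit primal and dual Newton-type steps realize such methods.

- *Potential reduction* [6, Proposition 3.5, Sections 4, 6]. The same steps decrease $\Theta$ by an absolute constant per iteration, and every feasible triple satisfies

$$\langle c,x\rangle-c_*\le 2\vartheta\exp\Big\{\frac{\sqrt\vartheta-\vartheta}{2\vartheta}\Big\}\exp\Big\{\frac{\Theta(x,y,t)}{\sqrt\vartheta}\Big\}.\tag{1.4}$$

To obtain (1.4), the authors construct the primal and dual central paths, bound the optimality gap along them, estimate the distance from $x$ to the primal path, and maximize the resulting bound over $t$. For path-following they import a second accuracy estimate from [11]. The primal and dual path-tracing steps receive separate analyses.

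Our purpose is to derive both parts from two observations.

1. The inequality $\Psi(z,y)\ge0$, written at one point $z$ between $x$ and a competing solution, already bounds the optimality gap of $x$. This bound serves both families of methods and makes the central path unnecessary.
2. In suitable local coordinates, $\Psi$ is the sum of two Taylor remainders minus an inner product, and the primal and dual constraints are orthogonal affine planes. All four steps of [6] move towards the intersection point of two such planes, so one argument covers the primal and dual cases.

The only results we quote are two textbook facts about self-concordant functions, stated in Section 2.3.

The algorithms and the functions (1.3) are those of [6], which builds on the long-step schemes of [7, 12]. Karimi and Tunçel [5] later extended the framework to infeasible starts, a case we do not treat. Our tools also have precedents. The barrier estimate in the first observation is classical [11, Proposition 2.3.2], as is the exp-concavity behind it (see [2, Section 5.3.4]). Shifting a comparison point into the interior is a standard device in online learning [1] and mirror descent; see [4, Section 3.2]. The identity in the second observation is a form of the three-point identity for Bregman distances [3]. Nesterov uses a single Hessian to link a primal-dual pair in the conic setting, on the primal side in [9] and on the dual side in [10]. Adding the Taylor bounds for $\Phi$ and $\Phi_*$ is an idea we retain from [6], and the damped Newton computation goes back to [11]. Our contribution is the shorter route through these ingredients.

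Section 2 lists the background facts. Sections 3 and 4 develop the two observations. Sections 5 and 6 deduce the complexity bounds, and Section 7 compares the argument with the original one.

## 2. Preliminaries

**2.1. Notation.** Let $\mathcal E,\mathcal F$ be Euclidean spaces. The adjoint of a linear map $A$ is $A^*$. For a positive definite operator $H$ we write $\langle p,q\rangle_H=\langle p,Hq\rangle$ and $\|p\|_H=\langle p,p\rangle_H^{1/2}$. Functions equal $+\infty$ off their domains. Put

$$\rho(s)=s-\ln(1+s)\quad(s>-1),\qquad \omega(r)=\rho(-r)-\frac{r^2}{2}=\sum_{k\ge3}\frac{r^k}{k}\quad(0\le r<1).$$

Both functions vanish at $0$ and increase to the right of $0$.

**2.2. Definitions.** A convex function $f$ with open domain is *self-concordant* if it is $C^3$ on its domain, tends to $+\infty$ at each boundary point, and satisfies $|D^3f(u)[h,h,h]|\le2\langle h,f''(u)h\rangle^{3/2}$. It is *nondegenerate* if $f''$ is positive definite throughout the domain. It is a *$\vartheta$-self-concordant barrier*, where $\vartheta\ge1$, if in addition

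$$\langle f'(u),h\rangle^2\le\vartheta\,\langle h,f''(u)h\rangle\qquad\text{for all }u\in\operatorname{Dom}f\text{ and all }h.\tag{2.1}$$

**2.3. Two basic properties.** Let $f$ be nondegenerate and self-concordant.

**SC.I.** [Taylor bound; 8, Theorems 4.1.5, 4.1.8] If $u\in\operatorname{Dom}f$ and $r=\|h\|_{f''(u)}<1$, then $u+h\in\operatorname{Dom}f$ and

$$f(u+h)-f(u)-\langle f'(u),h\rangle\le\rho(-r).$$

**SC.II.** [Legendre transformation; 11, Section 2.4] The function $f_*(\eta)=\sup_\xi[\langle\eta,\xi\rangle-f(\xi)]$ is nondegenerate and self-concordant, and $f'$ maps $\operatorname{Dom}f$ bijectively onto $\operatorname{Dom}f_*$. For $\eta=f'(\xi)$,

$$f(\xi)+f_*(\eta)=\langle\eta,\xi\rangle,\qquad f_*'(\eta)=\xi,\qquad f_*''(\eta)=[f''(\xi)]^{-1}.$$

## 3. Proximity measure, potential and accuracy

**3.1. The setup.** Throughout, $\Phi$ is a nondegenerate $\vartheta$-self-concordant barrier on $\mathcal F$, the linear map $A:\mathcal E\to\mathcal F$ is injective, $c\in\mathcal E$, and $F(x)=\Phi(Ax)$. We use (1.1)–(1.3).

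By the definition of $\Phi_*$ we have $\Psi\ge0$; this is the Fenchel–Young inequality. Moreover, $\Psi(x,y)$ is finite exactly when $x\in D$ and $y\in\operatorname{Dom}\Phi_*$. Any finite upper bound on $\Psi$ therefore proves these two inclusions.

**3.2. The optimality gap.**

**Proposition 3.1.** *Every feasible triple satisfies*

$$\langle c,x\rangle-c_*\ \le\ \frac{\vartheta+\sqrt\vartheta}{t}\Big(1+\frac{\Psi(x,y)}{\sqrt\vartheta}\Big)\ \le\ (\vartheta+\sqrt\vartheta)\exp\Big\{\frac{\Theta(x,y,t)}{\sqrt\vartheta}\Big\}.\tag{3.1}$$

*Proof.* The positive function $\phi=e^{-\Phi/\vartheta}$ is concave on $\operatorname{Dom}\Phi$. Indeed, its second derivative along $h$ is $\vartheta^{-2}\phi\,[\langle\Phi',h\rangle^2-\vartheta\langle h,\Phi''h\rangle]$, which is nonpositive by (2.1).

Let $x'\in D$, $s>0$ and $z=(sx+x')/(1+s)$. Then $\phi(Az)\ge\frac{s}{1+s}\phi(Ax)$, so

$$\Phi(Az)-\Phi(Ax)\le\vartheta\ln(1+1/s)\le\vartheta/s .$$

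Since $A^*y=-tc$, it follows that

$$0\le\Psi(z,y)\le\Psi(x,y)+\frac{\vartheta}{s}-\frac{t\,\langle c,x-x'\rangle}{1+s}.\tag{3.2}$$

Taking $s=\sqrt\vartheta$ and the supremum over $x'\in D$ gives the first inequality in (3.1). The second follows from $1+a\le e^a$. ∎

*Remark 3.1.* The bound (3.1) implies (1.4), because

$$\vartheta+\sqrt\vartheta=2\vartheta\Big(1+\frac{\sqrt\vartheta-\vartheta}{2\vartheta}\Big)\le2\vartheta\exp\Big\{\frac{\sqrt\vartheta-\vartheta}{2\vartheta}\Big\},$$

with strict inequality for $\vartheta>1$. No factor smaller than $\vartheta$ is possible. For $\Phi(\xi)=-\vartheta\ln\xi$ and $A=c=1$, the triple $(\vartheta,-1,1)$ has potential $0$ and optimality gap $\vartheta$.

## 4. Centering and path-tracing

**4.1. The four steps.** Let $(x,y,t)$ be a feasible triple. Its primal and dual Newton directions and decrements are

$$u=-[F''(x)]^{-1}(F'(x)+tc),\qquad \lambda=\|u\|_{F''(x)},$$

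$$v=\operatorname*{argmin}_{w:\ A^*w=0}\Big\{\langle\Phi_*'(y),w\rangle+\tfrac12\langle w,\Phi_*''(y)w\rangle\Big\},\qquad \lambda_*=\|v\|_{\Phi_*''(y)}.$$

The methods of [6] are built from the following updates.

- *Primal centering* replaces $x$ by $x+u/(1+\lambda)$ and keeps $y,t$.
- *Dual centering* replaces $y$ by $y+v/(1+\lambda_*)$ and keeps $x,t$.
- *Primal path-tracing* chooses $t_+>t$ and sets
$$x_+=x-[F''(x)]^{-1}(F'(x)+t_+c),\qquad y_+=\Phi'(Ax)+\Phi''(Ax)A(x_+-x).$$
These formulas give $A^*y_+=-t_+c$.
- *Dual path-tracing* chooses $t_+>t$ and finds $(x_+,y_+)$ from the linear system
$$A^*y_+=-t_+c,\qquad Ax_+=\Phi_*'(y)+\Phi_*''(y)(y_+-y).$$

**4.2. Symmetric coordinates.** Fix a *base point* $\xi\in\operatorname{Dom}\Phi$, and put $\eta=\Phi'(\xi)$ and $H=\Phi''(\xi)$. We give a pair $(x,y)\in\mathcal E\times\mathcal F$ the coordinates $p,q\in\mathcal F$ defined by

$$Ax=\xi+p,\qquad y=\eta+Hq .$$

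Expanding $\langle y,Ax\rangle$ and using $\langle\eta,\xi\rangle=\Phi(\xi)+\Phi_*(\eta)$, we obtain

$$\Psi(x,y)=R(p)+R_*(q)-\langle p,q\rangle_H,\tag{4.1}$$

where

$$R(p)=\Phi(\xi+p)-\Phi(\xi)-\langle\eta,p\rangle,\qquad R_*(q)=\Phi_*(\eta+Hq)-\Phi_*(\eta)-\langle Hq,\xi\rangle .$$

By SC.II, these are the first-order Taylor remainders of $\Phi$ and $\Phi_*$, and $\|Hq\|_{\Phi_*''(\eta)}=\|q\|_H$. Both vanish at $0$, and SC.I gives them the same bound:

$$R(h),\ R_*(h)\ \le\ \rho(-\|h\|_H)\qquad\text{whenever }\|h\|_H<1.\tag{4.2}$$

Let $L=\operatorname{Im}A$. Its orthogonal complement with respect to $\langle\cdot,\cdot\rangle_H$ is $L^\perp=\operatorname{Ker}(A^*H)$. As $x$ runs over $\mathcal E$, the coordinate $p$ runs over a translate of $L$. As $y$ runs over the solutions of $A^*y=-tc$, which exist because $A^*$ is onto, $q$ runs over a translate of $L^\perp$. These two planes meet in exactly one point $h_t$, characterized by

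$$\xi+h_t\in L,\qquad A^*(\eta+Hh_t)=-tc.\tag{4.3}$$

Since the planes are orthogonal, every pair with $A^*y=-tc$ satisfies

$$\langle p-h_t,\ q-h_t\rangle_H=0.\tag{4.4}$$

Now return to the feasible triple $(x,y,t)$. Its primal and dual steps differ only in the choice of base point.

- For the *primal* steps take $\xi=Ax$, so that $p=0$. The vector $Au$ satisfies (4.3) by the definition of $u$. Hence $h_t=Au$ and $\|h_t\|_H=\lambda$.
- For the *dual* steps take $\xi=\Phi_*'(y)$, so that $\eta=y$, $q=0$ and $H^{-1}=\Phi_*''(y)$. The optimality conditions for $v$ are $\xi+H^{-1}v\in L$ and $A^*v=0$. Hence $h_t=H^{-1}v$ and $\|h_t\|_H=\lambda_*$.

In either case, centering moves the vanishing coordinate to $h_t/(1+\|h_t\|_H)$ and keeps the other one. The path-tracing equations say that $A^*y_+=-t_+c$ and that the two new coordinates coincide. They therefore have the unique solution

$$p_+=q_+=h_{t_+}.\tag{4.5}$$

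In the rest of this section, $\mu=\|h_t\|_H$ denotes $\lambda$ for a primal step and $\lambda_*$ for a dual step.

**4.3. Centering.**

**Lemma 4.1.** *A centering step from a feasible triple produces a feasible triple and decreases both $\Psi$ and $\Theta$ by at least $\rho(\mu)$.*

*Proof.* Relations (4.1), (4.2) and (4.4) are symmetric in $(p,R)$ and $(q,R_*)$, so we may assume that the vanishing coordinate is $p$. Then (4.4) gives $\langle h_t,q\rangle_H=\mu^2$. By (4.1) and (4.2), moving $p$ to $h_t/(1+\mu)$ changes $\Psi$ by at most

$$\rho\Big(-\frac{\mu}{1+\mu}\Big)-\frac{\mu^2}{1+\mu}=-\rho(\mu).$$

In particular $\Psi$ stays finite. Neither $t$ nor $A^*y$ changes. ∎

**4.4. Path-tracing.**

**Lemma 4.2.** *Consider a path-tracing step from a feasible triple, with $t_+=(1+\beta/\sqrt\vartheta)\,t$ and $\beta>0$. If $r=\mu+\beta(1+\mu/\sqrt\vartheta)<1$, then the new triple is feasible and $\Psi(x_+,y_+)\le2\omega(r)$.*

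*Proof.* Let $d$ be the $H$-orthogonal projection of $H^{-1}\eta+h_t$ onto $L$. By (2.1), $\|H^{-1}\eta\|_H\le\sqrt\vartheta$, so $\|d\|_H\le\sqrt\vartheta+\mu$. Since $A^*H$ vanishes on $L^\perp$, (4.3) gives $A^*Hd=-tc$.

Thus $h_t+(\beta/\sqrt\vartheta)\,d$ satisfies (4.3) with $t_+$ in place of $t$. It therefore equals $h_{t_+}$, and $\|h_{t_+}\|_H\le r$. By (4.5), (4.1) and (4.2),

$$\Psi(x_+,y_+)=R(h_{t_+})+R_*(h_{t_+})-\|h_{t_+}\|_H^2\le2\omega(\|h_{t_+}\|_H)\le2\omega(r).$$

This is finite and $A^*y_+=-t_+c$, so the new triple is feasible. ∎

**Corollary 4.3.** *Suppose that $\mu\le0.1$, and let $t_+=(1+\beta/\sqrt\vartheta)\,t$.*

(i) *For $0<\beta\le0.6$, the path-tracing step produces a feasible triple with $\Psi(x_+,y_+)<1$.*

(ii) *For $\beta=0.25$, it decreases $\Theta$ by at least $0.17$.*

*Proof.* In Lemma 4.2 we have $r\le0.1+1.1\beta$. Part (i) follows from $2\omega(0.76)<0.76$.

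For (ii), we have $2\omega(0.375)<0.05$ and $\Psi(x,y)\ge0$. Bernoulli's inequality gives $\sqrt\vartheta\ln(1+0.25/\sqrt\vartheta)\ge\ln1.25>0.22$. Hence the change in $\Theta$ is at most $0.05-0.22$. ∎

## 5. Path-following methods

**Definition 5.1.** Fix $\kappa>0$, $\ell>0$ and $0<\delta\le0.1$. A *$(\kappa,\delta,\ell)$-method* starts at a feasible triple with $\Psi\le\kappa$. Each iteration is of one of two kinds.

1. [Corrector] If $\max\{\lambda,\lambda_*\}>\delta$, the method performs rounds of centering until $\max\{\lambda,\lambda_*\}\le\delta$. A round consists of one primal and one dual centering step.
2. [Predictor] Otherwise, it moves to any feasible triple with $\Psi(x_+,y_+)\le\kappa$ and $t_+\ge\big(1+\frac1{\ell\sqrt\vartheta}\big)t$.

The order within a round is immaterial, since $u,\lambda$ do not depend on $y$, and $v,\lambda_*$ do not depend on $x$. In [6, Definition 5.1] the predictor is also confined to the spans of the directions of Section 4.1. We do not need that restriction.

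**Theorem 5.2.** *In the setup of Section 3.1, let $(x_k,y_k,t_k)$ be the iterates of a $(\kappa,\delta,\ell)$-method, and let $\epsilon>0$.*

(i) *All iterates are feasible, and each corrector ends after at most $\kappa/\rho(\delta)$ rounds.*

(ii) *We have $\langle c,x_k\rangle-c_*\le\epsilon$ whenever*

$$k\ge2\Big\lceil(1+\ell\sqrt\vartheta)\ln\frac{2(1+\kappa)\vartheta}{\epsilon t_0}\Big\rceil .$$

*For $\kappa,\ell=O(1)$ and $\epsilon\le\vartheta/(2t_0)$, this threshold is $O\big(\sqrt\vartheta\ln\frac{\vartheta}{\epsilon t_0}\big)$.*

(iii) *If $\kappa\ge1$ and $\ell\ge5/3$, then both path-tracing steps, with $t_+=(1+\beta/\sqrt\vartheta)t$ and $1/\ell\le\beta\le0.6$, are admissible predictors.*

*Proof.* (i) By Lemma 4.1, each round preserves feasibility and decreases $\Psi$ by at least $\rho(\lambda)+\rho(\lambda_*)\ge\rho(\delta)$. Hence $0\le\Psi\le\kappa$ throughout, and the bound on the number of rounds follows.

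(ii) A corrector keeps $t$ fixed and is followed by a predictor. Since $\ln(1+1/a)\ge1/(1+a)$ for $a>0$,

$$t_k\ge t_0\exp\Big\{\frac{\lfloor k/2\rfloor}{1+\ell\sqrt\vartheta}\Big\}.$$

The first inequality of (3.1) gives $\langle c,x_k\rangle-c_*\le2(1+\kappa)\vartheta/t_k$, and the claim follows.

(iii) A predictor starts with $\lambda,\lambda_*\le0.1$, so Corollary 4.3(i) applies. ∎

Part (iii) covers the primal-focused and dual-focused methods of [6, Proposition 5.3], which is stated for $\ell\ge4$. It also covers the symmetric method of that proposition. That method seeks the largest $t_+$, subject to feasibility and $\Psi\le\kappa$, over a set containing the steps in (iii).

*Remark 5.1.* In [6] the corrector is triggered at level $\delta\in[0,0.1]$, while its stopping test is written with $0.1$. The proof there relies on a predictor occurring at least every other iteration, so we have taken the stopping tolerance to be $\delta$. The two descriptions agree for $\delta=0.1$. The value $\delta=0$ calls for exact centering, which need not be reached in finitely many rounds. Part (ii) holds for an exact corrector too: its proof uses only that a corrector preserves feasibility and $t$, does not increase $\Psi$, and is followed by a predictor.

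## 6. Potential-reduction methods

A *potential-reduction method with decrease $\gamma>0$* generates feasible triples such that $\Theta$ drops by at least $\gamma$ at each iteration. The *primal rule* performs primal centering if $\lambda>0.1$, and otherwise primal path-tracing with $t_+=(1+0.25/\sqrt\vartheta)t$. The *dual rule* does the same with $\lambda_*$ and the dual steps.

**Theorem 6.1.** *In the setup of Section 3.1, let a feasible triple $(x_0,y_0,t_0)$ be given.*

(i) *Applying either rule at each iteration gives a potential-reduction method with decrease $\gamma=\rho(0.1)$.*

(ii) *The iterates of every potential-reduction method with decrease $\gamma$ satisfy*

$$\langle c,x_k\rangle-c_*\le(\vartheta+\sqrt\vartheta)\exp\Big\{\frac{\Theta(x_0,y_0,t_0)-k\gamma}{\sqrt\vartheta}\Big\}.$$

*In particular, the gap is at most $\epsilon>0$ whenever*

$$k\ge\frac1\gamma\Big[\Psi(x_0,y_0)+\sqrt\vartheta\,\ln\frac{\vartheta+\sqrt\vartheta}{\epsilon t_0}\Big].$$

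*Proof.* Part (i) follows from Lemma 4.1 and Corollary 4.3, since $\rho(0.1)<0.17$. Part (ii) follows from (3.1) and $\Theta(x_k,y_k,t_k)\le\Theta(x_0,y_0,t_0)-k\gamma$. ∎

Any line search or multidimensional search over feasible triples that lowers $\Theta$ further keeps this guarantee. By Remark 3.1, Theorem 6.1 contains the complexity bound of [6, Section 6].

## 7. Comparison with the original proof

Inequality (3.2) replaces the whole chain that leads to (1.4) in [6]:

- the existence and characterization of the two central paths (Lemmas 3.1, 3.2);
- the duality estimate (Lemma 3.3);
- the decomposition of $\Psi$ relative to the paths (Proposition 3.4(i));
- the bound on the inverse of $\rho$ (Lemma 2.1);
- the distance estimate and the maximization over $t$ (proof of Proposition 3.5).

It also replaces the appeal to [11, Proposition 3.2.4] in the path-following analysis, and it applies at every iterate, centered or not. We need neither the existence theory for minimizers of self-concordant functions nor the lower Taylor bound. The statements of [6] about the paths themselves are not reproved here, since the complexity bounds no longer depend on them.

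For the steps, Lemma 4.2 does the work of Lemmas 4.1, 4.2, 4.4 and 4.5 of [6], without the explicit projection formulas for the dual direction. The two sides can be treated together, although $\Phi_*$ need not satisfy (2.1), because the barrier parameter enters the analysis of the steps only through $\|H^{-1}\eta\|_H\le\sqrt\vartheta$. This inequality concerns the base point alone, whichever side supplied it.

## References

[1] J. Abernethy, E. Hazan and A. Rakhlin, *Competing in the dark: an efficient algorithm for bandit linear optimization*, Proc. 21st Annual Conference on Learning Theory, 2008.

[2] S. Bubeck, *Convex optimization: algorithms and complexity*, Found. Trends Mach. Learn. 8 (2015); arXiv:1405.4980.

[3] G. Chen and M. Teboulle, *Convergence analysis of a proximal-like minimization algorithm using Bregman functions*, SIAM J. Optim. 3 (1993), 538–543.

[4] A. De Marchi, Y. Malitsky and A. B. Taylor, *Mirror descent algorithms with logarithmic barriers*, arXiv:2608.22834, 2026.

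[5] M. Karimi and L. Tunçel, *Primal-dual interior-point methods for Domain-Driven formulations*, Math. Oper. Res. 45 (2020); arXiv:1804.06925.

[6] A. Nemirovski and L. Tunçel, *"Cone-free" primal-dual path-following and potential-reduction polynomial time interior-point methods*, Math. Program. 102 (2005), 261–294. Statement numbers refer to Research Report CORR 2002-32, University of Waterloo, revised May 2004.

[7] Yu. Nesterov, *Long-step strategies in interior-point primal-dual methods*, Math. Program. 76 (1997), 47–94.

[8] Yu. Nesterov, *Introductory Lectures on Convex Optimization: A Basic Course*, Kluwer, 2004.

[9] Yu. Nesterov, *Towards nonsymmetric conic optimization*, CORE Discussion Paper 2006/28, 2006.

[10] Yu. Nesterov, *Asymmetric long-step primal-dual interior-point methods with dual centering*, arXiv:2503.10155, 2025.

[11] Yu. Nesterov and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM, 1994.

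[12] Yu. Nesterov and A. Nemirovski, *Multi-parameter surfaces of analytic centers and long-step surface-following interior point methods*, Math. Oper. Res. 23 (1998), 1–38.
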